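\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathbf 1}
\newcommand{\plim}{\overset{p}{\longrightarrow}}
\newcommand{\Zh}{Z_{\mathrm{het}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}

\title{Exactly Normal Inference for Batched Adaptive Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heteroskedastic batched ordinary least squares (BOLS) statistic is asymptotically normal when the number of batches is fixed, batches are large, and assignment probabilities are clipped. This note constructs a feasible, randomized version whose null distribution is controlled in finite samples. For outcomes with a known bound it is exactly standard normal, for every assignment algorithm, every number of batches and all batch sizes. With $2+\delta$ moments its total variation distance from normality is at most $C(\rho\kappa nT)^{-\delta/2}$, for every $\delta>0$. Here $T$ is the number of batches, $n$ the smallest batch size, $\kappa$ the clipping level and $\rho$ the variance of the added noise. As $\kappa n\to\infty$ and $\rho\to0$ slowly, the statistic is equivalent to BOLS with known variances, however fast $T$ grows. A lower bound shows that the exponent $\delta/2$ is optimal and that, with many batches, so is the dependence on $\rho$.
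\end{abstract}

\section{Introduction}

Many experiments are run in waves, with later waves shifted toward the treatment that has performed better so far (Kasy and Sautmann, 2021). This feedback can make the usual $t$-statistic non-normal. Hadad et al.\ (2021) restore normality by reweighting observations. Zhang et al.\ (2020) do so by standardizing batch by batch, which gives the BOLS statistic. Kemper and Rostam-Afschar (2025) extend BOLS to heteroskedastic outcomes. By their Theorem~1, the combined statistic $\Zh$ converges to $\mathcal N(0,1)$ if the number of batches $T$ is fixed, the smallest batch size $n$ diverges, the assignment probabilities stay in a fixed interval $[\kappa,1-\kappa]$, and the errors have $2+\delta$ moments. The same holds after plugging in consistent variance estimates. The theorem does not bound the error in a given experiment, and the plug-in statistic can diverge when $T$ grows (Section~\ref{sec:example}).

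This note strengthens the limit theorem to a finite-sample one. I construct a feasible statistic $Z^*$ from the data and one auxiliary normal draw. Under the conditions just listed, $Z^*-\Zh\to0$ in probability. This remains true under local alternatives, with arbitrarily many batches, with vanishing clipping, and with means and variances that depend on the history. For bounded outcomes, such as binary ones, $Z^*$ is \emph{exactly} standard normal under the null, with no condition on the algorithm or the sample size. For unbounded outcomes the total variation error is of order $(\kappa nT)^{-\delta/2}$, up to a factor that may grow as slowly as desired. I show that this rate cannot be improved, and that the slowly growing factor cannot be removed when $T\to\infty$.

A modified statistic is needed for such results. A standardized sum of $N$ skewed or lattice variables is generally no closer to normal than $N^{-1/2}$, however many moments exist. Park and Yoshida (2023) refine the normal approximation for batched bandits by asymptotic expansions, with a fixed number of stages. Recent central limit theorems for adaptive experiments, such as those of Li and Zhao (2026) and Leiner et al.\ (2026), cover other estimands and designs but give first-order guarantees. The bound below is of smaller order than $(\kappa nT)^{-1/2}$ whenever $\delta>1$. It needs no smoothness of the outcome distribution and no estimates of higher cumulants.

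The construction builds on testing by betting (Waudby-Smith and Ramdas, 2024; Vor\'a\v{c}ek and Orabona, 2025). The closest work is Martinez-Taboada and Ramdas (2026). For the mean of bounded data, they obtain finite-sample valid intervals of asymptotically Gaussian width from bets that track a Gaussian conditional rejection probability. At a single critical value, the recursion used here is a bet of that kind, and this idea is not mine; see also the hedging proof of the central limit theorem in Shafer and Vovk (2001). Zhu and Duchi (2026) and the preprint arXiv:2612.40567 obtain efficient finite-sample inference on a single mean by leave-one-out methods. Running the bet at all critical values at once tilts a density linearly, as in stochastic localization (Eldan, 2013), and solving it backward resembles the recursive combination tests of Brannath et al.\ (2002). To my knowledge, three things are new: an exactly normal version of BOLS that tracks the known-variance statistic for arbitrary $T$, the total variation rate for every $\delta>0$, and the matching trade-off between accuracy and closeness to BOLS.

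\section{Treatment Effects in Batched Experiments}

\subsection{Target}
The goal is a feasible statistic that agrees with $\Zh$ in large samples and whose null distribution is as close to normal as possible in finite samples. Closeness is measured by
\[
\TV(Z)=\sup_{\mathcal S\ \mathrm{Borel}}\bigl|P(Z\in\mathcal S)-\Phi(\mathcal S)\bigr|,
\]
where $\Phi$ denotes the standard normal law and its distribution function, and $\varphi$ its density. This distance bounds the size error of every test that compares $Z$ with normal critical values.

\subsection{Setting and outcomes}
Batch $t=1,\dots,T$ has a deterministic number $n_t$ of units. Put $n=\min_tn_t$ and $N=\sum_tn_t$, and let $H_{t-1}$ be the $\sigma$-field generated by the assignments and outcomes before batch $t$. Potential outcomes are
\[
Y_{i,t}(a)=\mu_{a,t}+\varepsilon_{i,t}(a),\qquad a\in\{0,1\}.
\]
The means $\mu_{a,t}$ are $H_{t-1}$-measurable and otherwise unrestricted. With $\Delta_t=\mu_{1,t}-\mu_{0,t}$, the null hypothesis is that $\Delta_t=\delta_{0,t}$ for all $t$, where the $\delta_{0,t}$ are given constants. It restricts only the difference in means.

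\subsection{Treatment assignment}
Given $H_{t-1}$, the assignments $A_{i,t}$ in batch $t$ are independent Bernoulli$(\pi_t)$ variables, and $Y_{i,t}=Y_{i,t}(A_{i,t})$ is observed. The probability $\pi_t\in[0,1]$ is any $H_{t-1}$-measurable variable. The analyst need not know it.

\subsection{Treatment effects}
Let $N_{1,t}$ and $N_{0,t}$ be the arm counts, $\hat\pi_t=N_{1,t}/n_t$, and $\hat\Delta_t$ the difference in arm means. With $\sigma_{a,t}^2$ the conditional error variances, put
\[
m_t=\frac{N_{1,t}N_{0,t}}{n_t},\qquad
\tau_t^2=(1-\hat\pi_t)\sigma_{1,t}^2+\hat\pi_t\sigma_{0,t}^2,\qquad
v_t=\frac{\sigma_{1,t}^2}{N_{1,t}}+\frac{\sigma_{0,t}^2}{N_{0,t}}=\frac{\tau_t^2}{m_t}.
\]
Writing $\tilde Y_{i,t}=Y_{i,t}-\delta_{0,t}A_{i,t}$, the infeasible BOLS statistic is
\begin{equation}\label{eq:Zhet}
\Zh=\frac1{\sqrt T}\sum_{t}\frac{\hat\Delta_t-\delta_{0,t}}{\sqrt{v_t}}
=\sum_t\sum_i\frac{(A_{i,t}-\hat\pi_t)(\tilde Y_{i,t}-\mu_{0,t})}{\tau_t\sqrt{Tm_t}} .
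\end{equation}
Batches with $m_t=0$ contribute zero to all such sums.

\section{Inference}

\subsection{The individual scores and the test statistic}

The summands in \eqref{eq:Zhet} involve the unknown $\mu_{0,t}$ and $\tau_t$. I estimate both from earlier units \emph{of the same batch}, in the manner of recursive residuals (Brown et al., 1975) and predictable studentization (Luedtke and van der Laan, 2016). Let $l_{a,i,t}$ be the number of units $k<i$ in arm $a$ of batch $t$. Let $SS_{a,i,t}$ be the sum of squared deviations of their outcomes from their own mean, which is zero if there are no such units. For a constant $s_0>0$, define
\[
\hat\sigma_{a,i,t}^2=\frac{s_0^2+SS_{a,i,t}}{1+l_{a,i,t}},\qquad
\hat\tau_{i,t}^2=(1-\hat\pi_t)\hat\sigma_{1,i,t}^2+\hat\pi_t\hat\sigma_{0,i,t}^2,\qquad
\tilde\pi_{i,t}=\frac{\sum_{k\ge i}A_{k,t}}{n_t-i+1}.
\]
Number the units $j=1,\dots,N$, batch after batch, and fix a constant $R\ge0$. If $j$ is unit $i$ of batch $t$, put
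\begin{equation}\label{eq:D}
D_j=\frac{(A_{i,t}-\tilde\pi_{i,t})\bigl(\tilde Y_{i,t}-\frac1{i-1}\sum_{k<i}\tilde Y_{k,t}\bigr)}{\hat\tau_{i,t}\sqrt{Tm_t}},\qquad
B_j=\frac{2R}{\hat\tau_{i,t}\sqrt{Tm_t}},\qquad c_j=\frac1{Tn_t},
\end{equation}
with $D_j=B_j=0$ if $i=1$ or $m_t=0$. Note that $\sum_jc_j=1$.

The scores $D_j$ are combined by composing monotone maps. Choose a nonrandom $\rho\in(0,1]$ and set
\[
r_j=\rho+\sum_{k\ge j}c_k,\qquad x_j=\frac{D_j}{\sqrt{r_j}},\qquad b_j=\frac{B_j}{\sqrt{r_j}},\qquad
K_j=\frac1{2\max(|x_j|,b_j)}\in(0,\infty].
\]
Thus $r_1=1+\rho$ and $r_{N+1}=\rho$. Let $\psi_K(w)=\max\{-K,\min(w,K)\}$, and define
\begin{equation}\label{eq:G}
g_K(w)=\int_w^\infty\psi_K(u)\varphi(u)\,du,\qquad
G_j(w)=\Phi^{-1}\bigl(\Phi(w)-x_jg_{K_j}(w)\bigr).
\end{equation}
The function $g_K$ vanishes at $\pm\infty$, and
\begin{equation}\label{eq:tilt}
\frac{d}{dw}\bigl\{\Phi(w)-x_jg_{K_j}(w)\bigr\}=\bigl\{1+x_j\psi_{K_j}(w)\bigr\}\varphi(w),\qquad |x_j\psi_{K_j}(w)|\le\tfrac12 .
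\end{equation}
Hence $G_j$ is an increasing, continuously differentiable bijection of $\mathbb R$. Draw $\xi\sim\mathcal N(0,1)$ independently of the experiment. The test statistic is
\begin{equation}\label{eq:Zstar}
Z^*=G_1^{-1}\circ G_2^{-1}\circ\dots\circ G_N^{-1}(\xi).
\end{equation}

\subsection{Finite-sample and asymptotic theory}

For $\kappa\in(0,1/2]$, write
\[
\nu=\kappa nT,\qquad \zeta=P\bigl(\pi_t\notin[\kappa,1-\kappa]\text{ for some }t\bigr).
\]

\begin{assumption}[Independence and Exogeneity]\label{a:ind}
Given $H_{t-1}$, the pairs $(\varepsilon_{i,t}(0),\varepsilon_{i,t}(1))$ have mean zero, are independent across $i$, and are jointly independent of the assignments in batch $t$.
\end{assumption}

\begin{assumption}[Moments]\label{a:mom}
There are constants $\delta,M,\underline\sigma>0$ such that, almost surely and for all $i,t,a$,
\[
E[\varepsilon_{i,t}(a)^2\mid H_{t-1}]=\sigma_{a,t}^2\ge\underline\sigma^2,\qquad
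E[|\varepsilon_{i,t}(a)|^{2+\delta}\mid H_{t-1}]\le M.
\]
The variances $\sigma_{a,t}^2$ may depend on the history.
\end{assumption}

\begin{assumption}[Weak Clipping]\label{a:clip}
Along the sequence of experiments, $\kappa n\to\infty$ and $\zeta\to0$. The quantities $T$, $n_t$ and $\kappa$ may otherwise vary freely, while $\delta,M,\underline\sigma,s_0,R$ are fixed.
\end{assumption}

\begin{theorem}[Finite-Sample Normality and Equivalence to BOLS]\label{thm:main}
Let Assumption~\ref{a:ind} hold.
\begin{itemize}
\item[(a)] If $|\varepsilon_{i,t}(a)|\le R$ for all $i,t,a$, then under the null $Z^*\sim\mathcal N(0,1)$ exactly.
\item[(b)] Under Assumption~\ref{a:mom} and the null, for every $R\ge0$ and $\kappa\in(0,1/2]$,
\begin{equation}\label{eq:rate}
\TV(Z^*)\le C(\rho\kappa nT)^{-\delta/2}+\zeta ,
\end{equation}
where $C$ depends only on $\delta,M,\underline\sigma,s_0$.
\item[(c)] Let Assumptions~\ref{a:mom} and~\ref{a:clip} hold and let $\rho\nu\to\infty$. Suppose that, for a fixed $\Lambda<\infty$,
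\begin{equation}\label{eq:local}
Tn_t\pi_t(1-\pi_t)(\Delta_t-\delta_{0,t})^2\le\Lambda^2\quad\text{almost surely for all }t,
\end{equation}
which includes the null and local alternatives. Then
\[
Z^*-\frac{\Zh+\sqrt\rho\,\xi}{\sqrt{1+\rho}}\plim0 .
\]
In particular, $Z^*-\Zh\plim0$ if also $\rho\to0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Parts (a) and (b) hold for every $T$ and all batch sizes, and (a) covers binary outcomes with $R=1$. Part (c) shows that this accuracy costs no local power relative to BOLS with known variances when $\rho\to0$. Normality alone would say little, since $\xi$ itself is exactly normal.

The conditions of Kemper and Rostam-Afschar (2025, Theorem~1) imply Assumptions~\ref{a:ind}--\ref{a:clip}. With $\rho=1/\log(nT)$, parts (b) and (c) therefore recover their limit $\Zh\overset{d}{\to}\mathcal N(0,1)$. Their feasible statistic is then also within $o_p(1)$ of $Z^*$, because it is within $o_p(1)$ of $\Zh$.

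\medskip\noindent\textbf{Intuition of the proof.} Given the data, the density of $Z^*$ is $\varphi$ times one factor of the form \eqref{eq:tilt} for each unit. Under the null $x_j$ has conditional mean zero. If the errors are bounded by $R$, the level $K_j$ is known in advance, so each factor has conditional mean one and the density averages to exactly $\varphi$. Otherwise a bias arises only from clipping, and it is of order $E|x_j|^{2+\delta}$. Since no variance or skewness has to be matched, no term of order $\nu^{-1/2}$ appears. Finally, $G_j^{-1}(w)\approx x_j+(1-x_j^2/2)w$, and the scales $r_j$ make these maps telescope to the sum of the scores.

\subsection{From the test statistic to confidence intervals}

Suppose that $\Delta_t=\Delta$ for a constant $\Delta$. Let $Z^*(\delta_0)$ be the statistic for the null $\Delta=\delta_0$, with the same $\xi$ for all $\delta_0$. With $z_{1-\alpha/2}=\Phi^{-1}(1-\alpha/2)$, put
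\[
\mathrm{CI}^*=\{\delta_0:|Z^*(\delta_0)|\le z_{1-\alpha/2}\},\qquad
\theta^*=\sup\{\delta_0:Z^*(\delta_0)>0\}.
\]
The BOLS interval with known variances is $\tilde\theta\pm z_{1-\alpha/2}q_T$, where $S=\sum_tv_t^{-1/2}$, $\tilde\theta=S^{-1}\sum_tv_t^{-1/2}\hat\Delta_t$ and $q_T=\sqrt T/S$.

\begin{corollary}[Finite-Sample Confidence Interval]\label{cor:ci}
\leavevmode
\begin{itemize}
\item[(i)] $\mathrm{CI}^*$ is an interval, possibly empty or unbounded. Its coverage differs from $1-\alpha$ by at most $\TV(Z^*(\Delta))$. Under the conditions of Theorem~\ref{thm:main}(a), the coverage is exactly $1-\alpha$ and $\theta^*$ is median-unbiased.
\item[(ii)] Let Assumptions~\ref{a:ind}--\ref{a:clip} hold with $\kappa$ fixed, $\rho\to0$ and $\rho\nu\to\infty$. Suppose $\max_t\sqrt{n_t}=O(T^{-1}\sum_t\sqrt{n_t})$, as is automatic for fixed $T$ or equal batch sizes. Then $\theta^*=\tilde\theta+o_p(q_T)$, and the endpoints of $\mathrm{CI}^*$ are $\tilde\theta\pm z_{1-\alpha/2}q_T+o_p(q_T)$.
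\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{app:ci}. As in Martinez-Taboada and Ramdas (2026), the interval property relies on using one variance estimate for all null values.

\subsection{Optimality of the error bound}

Consider the design $n_t=n$, $\pi_t=\kappa$, with $\mu_{a,t}=\delta_{0,t}=0$. Let $\mathcal P$ be the set of null laws satisfying Assumptions~\ref{a:ind} and~\ref{a:mom}, for given $\delta>0$, $\underline\sigma\le1$ and $M\ge1+E(1+|\xi|)^{2+\delta}$. Let $P_0\in\mathcal P$ have independent standard normal errors. Statistics and tests may use auxiliary randomization and may depend on all these constants.

\begin{theorem}[Lower Bounds]\label{thm:lower}
There are an absolute constant $\lambda_0\ge1$ and a constant $c_\delta>0$ such that the following hold whenever $\kappa n\ge\lambda_0$.
\begin{itemize}
\item[(a)] If $0<\rho\le1/400$ and a statistic $Z$ satisfies $E_{P_0}\min\{(Z-\Zh)^2,1\}\le\rho$, then
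\[
\sup_{P\in\mathcal P}\TV(Z)\ge c_\delta\{\kappa n\max(\rho T,1)\}^{-\delta/2}.
\]
\item[(b)] Suppose that, with standard normal errors, the power of a test against $\mu_{1,t}=u/\sqrt\nu$, $\mu_{0,t}=0$ has derivative at least $\gamma\in(0,1]$ at $u=0$. Then its rejection probability varies over $\mathcal P$ by at least $2(\gamma/6)^{2+\delta}(\kappa nT)^{-\delta/2}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{remark}[Sharpness]
For fixed $\rho$, Theorem~\ref{thm:main}(c) gives
\[
\limsup E_{P_0}\min\{(Z^*-\Zh)^2,1\}\le2-2/\sqrt{1+\rho}<\rho .
\]
So $Z^*$ satisfies the constraint in (a) once $\kappa n$ is large. If also $\rho T\ge1$, the best worst-case error under that constraint is of order $(\rho\kappa nT)^{-\delta/2}$, with constants free of $\rho,\kappa,n,T$, and $Z^*$ attains it.

Now let $\kappa n\to\infty$ and $T\to\infty$, and take any positive sequence $\eta$. A statistic with $Z-\Zh\plim0$ under $P_0$ and $\sup_{\mathcal P}\TV(Z)=O(\eta)$ exists \emph{if and only if} $\eta\nu^{\delta/2}\to\infty$. Necessity follows from (a) applied with every fixed $\rho$. Sufficiency follows from Theorem~\ref{thm:main} with $\rho\to0$ slowly. When $\rho T<1$, the two bounds differ by the factor $(\rho T)^{-\delta/2}$, and I have not closed this gap.
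\end{remark}

\begin{remark}[The exponent]
Part (b) shows that the exponent $\delta/2$ is not an artifact of total variation or of the comparison with BOLS. It limits the accuracy of every test whose local power has positive slope. In particular, Theorem~\ref{thm:main}(a) cannot hold under a moment condition alone.
\end{remark}

\subsection{Feasible implementation}

The statistic does not use $\pi_t$, $\kappa$, $\delta$, $M$ or $\underline\sigma$, so \eqref{eq:rate} holds simultaneously for all $\delta$ for which the moments are bounded. The constant $s_0$ is a rough guess of the outcome scale. If no bound on the errors is known, take $R=0$. Testing requires no inversion: $Z^*>z$ holds exactly when $\xi>G_N\circ\dots\circ G_1(z)$, which takes one pass through the data. With $\ell(K)=E(\xi-K)_+=\varphi(K)-K\Phi(-K)$ and $\ell(\infty)=0$,
\[
g_K(w)=\varphi(w)-\ell(K)\ \text{ if }|w|\le K,\qquad g_K(w)=K\Phi(-|w|)\ \text{ otherwise}.
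\]

\begin{remark}[Removing the random draw]
With binary outcomes a nonrandomized statistic takes finitely many values, so exact normality requires randomization. A level guarantee does not. Let $Z^*[w]$ be \eqref{eq:Zstar} with the constant $w$ in place of $\xi$. It is increasing in $w$ and independent of $\xi$, so
\[
P(Z^*[-L]>z)\,\Phi(L)\le P(Z^*>z).
\]
In the setting of Theorem~\ref{thm:main}(a), rejecting when $Z^*[-3]>\Phi^{-1}(1-0.998\alpha)$ is thus a nonrandomized test of level at most $\alpha$. Conditioning on $\xi\ge w$ and on $\xi\le w$ shows in the same way that $Z^*-\Zh\plim0$ implies $Z^*[w]-\Zh\plim0$ for each fixed $w$.
\end{remark}

\section{An Example with Many Batches}\label{sec:example}

The plug-in statistic $\hat Z_{\mathrm{het}}$, which uses within-batch sample variances, does not share the freedom in $T$ of Theorem~\ref{thm:main}. Let the null hold with $n_t=n\ge6$ and $\pi_t=1/2$. Take standard normal control errors, and treated errors distributed as a standard exponential variable minus one. Give a zero score to any batch with fewer than three units in an arm.

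Condition on the assignments in one of the remaining batches, and let $U$ be the mean of the exponential variables. Their sample standard deviation is $UV$, where $V>0$ is independent of $U$. The control mean error is centered and independent of $(U,V,\hat\sigma_0)$. The batch score therefore has mean
\[
E\bigl[(U-1)\,(U^2V^2/N_1+\hat\sigma_0^2/N_0)^{-1/2}\bigr].
\]
The score is integrable because $E\hat\sigma_0^{-1}<\infty$. Its mean is negative because, given $V$ and $\hat\sigma_0$, it is the covariance of $U$ with a strictly decreasing function of $U$. By the law of large numbers, $\hat Z_{\mathrm{het}}\to-\infty$ in probability as $T\to\infty$ for each $n$. The same then holds as $n\to\infty$ if $T$ grows fast enough. Along that sequence the size of the two-sided plug-in test tends to one. By contrast, $Z^*$ with $\rho=1/\log(nT)$ is equivalent to $\Zh$, and $\TV(Z^*)$ vanishes faster than any power of $nT$.

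\section{Conclusion}

Combining the individual BOLS scores through monotone maps yields a statistic that is exactly normal for bounded outcomes and optimally accurate under moment conditions. It retains the large-sample behavior of BOLS with known variances for any number of batches. The optimality shown here concerns the null distribution; I do not claim that BOLS is the most powerful test. For bounded batch sizes the null distribution remains controlled, but the equivalence with BOLS is proved only for $\kappa n\to\infty$.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bahadur, R. R., and L. J. Savage (1956): ``The Nonexistence of Certain Statistical Procedures in Nonparametric Problems,'' \emph{Annals of Mathematical Statistics}, 27, 1115--1122.
\item Brannath, W., M. Posch, and P. Bauer (2002): ``Recursive Combination Tests,'' \emph{Journal of the American Statistical Association}, 97, 236--244.
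\item Brown, R. L., J. Durbin, and J. M. Evans (1975): ``Techniques for Testing the Constancy of Regression Relationships over Time,'' \emph{Journal of the Royal Statistical Society B}, 37, 149--192.
\item Devroye, L., M. Lerasle, G. Lugosi, and R. I. Oliveira (2016): ``Sub-Gaussian Mean Estimators,'' \emph{Annals of Statistics}, 44, 2695--2725.
\item Eldan, R. (2013): ``Thin Shell Implies Spectral Gap up to Polylog via a Stochastic Localization Scheme,'' \emph{Geometric and Functional Analysis}, 23, 532--569.
\item Hadad, V., D. A. Hirshberg, R. Zhan, S. Wager, and S. Athey (2021): ``Confidence Intervals for Policy Evaluation in Adaptive Experiments,'' \emph{PNAS}, 118, e2014602118.
\item Hall, P., and C. C. Heyde (1980): \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Kasy, M., and A. Sautmann (2021): ``Adaptive Treatment Assignment in Experiments for Policy Choice,'' \emph{Econometrica}, 89, 113--132.
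\item Kemper, J., and D. Rostam-Afschar (2025): ``Inference for Batched Adaptive Experiments,'' arXiv:2512.10156.
\item ``Leave-One-Out Testing by Betting,'' preprint, arXiv:2612.40567.
\item Leiner, J., A. Bibaut, N. Kallus, A. Ramdas, and K. Khamaru (2026): ``Adaptive Inference for Functionals of M-Estimands,'' arXiv:2609.39274.
\item Li, X., and A. Zhao (2026): ``Design-Based Theory for Causal Inference from Adaptive Experiments,'' arXiv:2602.21998.
\item Luedtke, A. R., and M. J. van der Laan (2016): ``Statistical Inference for the Mean Outcome under a Possibly Non-Unique Optimal Treatment Strategy,'' \emph{Annals of Statistics}, 44, 713--742.
\item Martinez-Taboada, D., and A. Ramdas (2026): ``Gaussian-Efficient Testing by Betting on the Mean of Bounded Data,'' arXiv:2608.21694.
\item Park, Y., and N. Yoshida (2023): ``Asymptotic Expansion for Batched Bandits,'' arXiv:2304.04170.
\item Shafer, G., and V. Vovk (2001): \emph{Probability and Finance: It's Only a Game!} Wiley.
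\item Vor\'a\v{c}ek, V., and F. Orabona (2025): ``STaR-Bets: Sequential Target-Recalculating Bets for Tighter Confidence Intervals,'' arXiv:2505.22422.
\item Waudby-Smith, I., and A. Ramdas (2024): ``Estimating Means of Bounded Random Variables by Betting,'' \emph{Journal of the Royal Statistical Society B}, 86, 1--27.
\item Zhang, K., L. Janson, and S. Murphy (2020): ``Inference for Batched Bandits,'' \emph{Advances in Neural Information Processing Systems}, 33, 9818--9829.
\item Zhu, Y., and J. C. Duchi (2026): ``Finite-Sample Nonparametric Mean Tests: Leave-One-Out Duality and Asymptotic Optimality,'' arXiv:2609.05360.
\end{list}}

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Setup}

Put $p=2+\delta$. Constants $C$ may change from line to line. They depend only on $\delta,M,\underline\sigma,s_0$, and in the proof of (c) also on $R$ and $\Lambda$. Three standard bounds are used. First, for $K>0$,
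\begin{equation}\label{eq:ell}
\ell(K)\le K^{1-p}E|\xi|^p .
\end{equation}
Second, if $X$ is a sum of independent Bernoulli variables, Chernoff's bound $P(X\le EX/2)\le e^{-EX/8}$ gives
\begin{equation}\label{eq:neg}
E(1+X)^{-y}\le C_y(1+EX)^{-y},\qquad y\ge0 .
\end{equation}
Third, for martingale differences $d_j$ and $1<u\le2$, the inequalities of Doob and Burkholder (Hall and Heyde, 1980, Chapter~2) give
\begin{equation}\label{eq:burk}
E\max_k\Bigl|\sum_{j\le k}d_j\Bigr|^u\le C_u\sum_jE|d_j|^u .
\end{equation}

For (b) and (c) it suffices to treat $\zeta=0$. To see this, modify the experiment from the first batch with $\pi_t\notin[\kappa,1-\kappa]$ onward, using $\pi_t=1/2$, $\mu_{0,t}=0$, $\mu_{1,t}=\delta_{0,t}$ and independent symmetric errors $\pm\underline\sigma$. The modified experiment satisfies the same hypotheses, has $\zeta=0$, and coincides with the original one with probability at least $1-\zeta$.

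When $\zeta=0$, both arm counts are conditionally binomial with mean at least $\kappa n_t$. Also $1/m_t=1/N_{1,t}+1/N_{0,t}$, so $m_t\ge1/2$ whenever $m_t>0$. Thus \eqref{eq:neg} and Chebyshev's inequality give
\begin{equation}\label{eq:m}
E[m_t^{-y};\,m_t>0]\le C(\kappa n)^{-y}\quad(0\le y\le\delta/2),\qquad
P(m_t<\kappa n_t/4)\le\frac8{\kappa n}.
\end{equation}

\subsection{Martingale difference representation}

Let $j$ be unit $i$ of batch $t$; the index $t$ is dropped where convenient. Let $\F_{j-1}$ be generated by $H_{t-1}$, $N_{1,t}$ and $(A_k,Y_k)_{k<i}$, and let $\F_N=H_T$. This is a filtration. The score $D_j$ is $\F_j$-measurable, while $m_t$, $\hat\pi$, $\tilde\pi_i$, $\hat\tau_i$ and $b_j$ are $\F_{j-1}$-measurable. Let $\G_t$ be generated by $H_{t-1}$ and all assignments in batch $t$, and let $E_t=E[\,\cdot\mid H_{t-1},N_{1,t}]$.

Write $e_i=\varepsilon_{i,t}(A_{i,t})$ and $h_t=\Delta_t-\delta_{0,t}$. Let $\bar e_{i-1}$ and $\bar A_{i-1}$ be averages over the first $i-1$ units, with $\bar e_0=0$. Since $\tilde Y_i=\mu_{0,t}+h_tA_i+e_i$, for $i\ge2$ and $m_t>0$ we have
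\begin{equation}\label{eq:Drep}
D_j=\frac{(A_i-\tilde\pi_i)\{e_i-\bar e_{i-1}+h_t(A_i-\bar A_{i-1})\}}{\hat\tau_i\sqrt{Tm_t}} .
\end{equation}
Given $H_{t-1}$ and $N_{1,t}$, all assignment vectors with $N_{1,t}$ ones are equally likely. By Assumption~\ref{a:ind} it follows that, given $\F_{j-1}$, the variable $A_i$ is Bernoulli$(\tilde\pi_i)$ and is independent of the centered pair $(\varepsilon_{i,t}(0),\varepsilon_{i,t}(1))$. Hence
\begin{equation}\label{eq:beta}
\beta_j:=E[D_j\mid\F_{j-1}]=\frac{h_t\,\tilde\pi_i(1-\tilde\pi_i)}{\hat\tau_i\sqrt{Tm_t}}\,\ind\{i\ge2,\ m_t>0\},
\end{equation}
which vanishes under the null.

Under $E_t$, the share $\tilde\pi_i$ is the mean of $n_t-i+1$ draws without replacement. It has mean $\hat\pi$ and variance at most $\hat\pi(1-\hat\pi)/(n_t-i+1)$, where $\hat\pi(1-\hat\pi)=m_t/n_t$. Also $E_t|A_i-\tilde\pi_i|=2E_t\tilde\pi_i(1-\tilde\pi_i)$. Therefore
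\begin{equation}\label{eq:samp}
E_t|A_i-\tilde\pi_i|\le E_t|A_i-\hat\pi|=\frac{2m_t}{n_t},\qquad
E_t\sum_i|\tilde\pi_i-\hat\pi|\le2\sqrt{m_t}.
\end{equation}

\subsection{Exact normality}

For $0\le J\le N$, let $Z_J=G_{J+1}^{-1}\circ\dots\circ G_N^{-1}(\xi)$, so that $Z_0=Z^*$ and $Z_N=\xi$.

\begin{lemma}\label{lem:tv}
If the $x_j$ are integrable, then for every $p>2$,
\[
\TV(Z_J)\le C_p\sum_{j>J}E\bigl[|x_j|^p;\,|x_j|>b_j\bigr]+\sum_{j>J}E\bigl|E[x_j\mid\F_{j-1}]\bigr| .
\]
\end{lemma}

\begin{proof}
Fix a Borel set $\mathcal S_J$ and put $\mathcal S_j=G_j(\mathcal S_{j-1})$ for $j>J$. Then $Z_J\in\mathcal S_J$ if and only if $\xi\in\mathcal S_N$, so $P(Z_J\in\mathcal S_J)=E\,\Phi(\mathcal S_N)$. By \eqref{eq:tilt} and a change of variables,
\[
\Phi(\mathcal S_j)-\Phi(\mathcal S_{j-1})=x_j\int_{\mathcal S_{j-1}}\psi_{K_j}\varphi .
\]
Let $K_j'=1/(2b_j)\in(0,\infty]$ and $I_j=\int_{\mathcal S_{j-1}}\psi_{K_j'}\varphi$. The variable $I_j$ is $\F_{j-1}$-measurable and $|I_j|\le E|\xi|\le1$. Hence $|E[x_jI_j]|\le E|E[x_j\mid\F_{j-1}]|$.

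If $|x_j|\le b_j$, then $K_j=K_j'$ and the increment equals $x_jI_j$. Otherwise $K_j=1/(2|x_j|)<K_j'$ and $|\psi_{K_j'}(w)-\psi_{K_j}(w)|\le(|w|-K_j)_+$. The increment then differs from $x_jI_j$ by at most $2|x_j|\ell(K_j)$, which is at most $C_p|x_j|^p$ by \eqref{eq:ell}. Take expectations and sum over $j$.
\end{proof}

In the setting of (a), equation \eqref{eq:Drep} gives $|x_j|\le b_j$. The $b_j$ are bounded, since $\hat\tau_i^2\ge s_0^2/n_t$ and $m_t\ge1/2$ whenever $m_t>0$. By \eqref{eq:beta}, both sums in Lemma~\ref{lem:tv} vanish. This proves (a). \qed

\subsection{Moment bounds and the total variation rate}

Let $l_i=\min(l_{0,i,t},l_{1,i,t})$.

\begin{lemma}\label{lem:var}
Under Assumptions~\ref{a:ind} and~\ref{a:mom}, there is a bounded nonincreasing function $\omega$ that tends to zero, depends only on $\delta,M,\underline\sigma,s_0$, and satisfies, for all units $i,k$ of batch $t$,
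\[
E\bigl[(1+|e_k|^p)\hat\tau_i^{-p}\mid\G_t\bigr]\le C,\qquad
E\bigl[\bar e_{i-1}^{\,2}\hat\tau_i^{-2}+(\hat\tau_i^{-1}-\tau_t^{-1})^2\mid\G_t\bigr]\le\omega(l_i).
\]
\end{lemma}

\begin{proof}
Condition on $\G_t$, so that the errors are independent. Since $\hat\tau_i^{-p}\le\sum_a\hat\sigma_{a,i}^{-p}$, it suffices for the first bound to treat one arm $a$. Among its $l=l_{a,i,t}$ earlier units, form at least $(l-2)/2$ disjoint pairs that avoid unit $k$. For a pair with errors $e,e'$, put $U=(e-e')^2/2$. The sum of these variables is at most $SS_{a,i,t}$. Moreover, $EU\ge\underline\sigma^2$ and $EU^{p/2}\le2^{p/2}M$. H\"older's inequality gives
\[
\underline\sigma^2/2\le E[U;\,U\ge\underline\sigma^2/2]\le2M^{2/p}P(U\ge\underline\sigma^2/2)^{1-2/p},
\]
so the last probability is bounded below. Let $X$ count the pairs with $U\ge\underline\sigma^2/2$. It is independent of $e_k$, satisfies $1+l\le C(1+EX)$, and
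\[
\hat\sigma_{a,i}^2\ge\min(s_0^2,\underline\sigma^2/2)\,\frac{1+X}{1+l}.
\]
The first bound now follows from \eqref{eq:neg}.

Let $V$ be the variable in the second bound. The first bound, Jensen's inequality for $|\bar e_{i-1}|^p$, and $\tau_t\ge\underline\sigma$ give $EV^{p/2}\le C$. Apply Chebyshev's inequality to averages of the $e_k$, and \eqref{eq:burk} with $u=\min(p/2,2)$ to within-arm averages of $e_k^2-\sigma_{a,t}^2$. This shows that $\bar e_{i-1}$ and $\hat\sigma_{a,i}^2-\sigma_{a,t}^2$ tend to zero in probability as $l_i\to\infty$, uniformly over all assignments and all admissible error laws. The same is then true of $V$. Finally, $EV\le\eta+CP(V>\eta)^{1-2/p}$ for every $\eta>0$. So the supremum of $EV$ over all cases with $l_i\ge l$ serves as $\omega(l)$.
\end{proof}

Suppose $|h_t|\le1$ for all $t$, and put $U_i=(1+|e_i|+|\bar e_{i-1}|)/\hat\tau_i$. Lemma~\ref{lem:var} gives $E[U_i^p\mid\G_t]\le C$. On $\{m_t>0\}$,
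\[
|D_j|\le\frac{|A_i-\tilde\pi_i|\,U_i}{\sqrt{Tm_t}},\qquad B_j\le\frac{2RU_i}{\sqrt{Tm_t}} .
\]
By \eqref{eq:samp}, for $2\le u\le p$ we have $E_t|D_j|^u\le C(m_t/n_t)(Tm_t)^{-u/2}=Cc_j(Tm_t)^{1-u/2}$. The same calculation applies to $|D_j|B_j^{p-1}$ and to the infeasible score
\[
D_j^\circ=\frac{(A_i-\hat\pi)e_i}{\tau_t\sqrt{Tm_t}}\,\ind\{m_t>0\}.
\]
Together with \eqref{eq:m}, this yields
\begin{equation}\label{eq:mom}
E|D_j|^u+E|D_j^\circ|^u\le Cc_j\nu^{1-u/2}\quad(2\le u\le p),\qquad
E\bigl[|D_j|B_j^{p-1}\bigr]\le CR^{p-1}c_j\nu^{-\delta/2}.
\end{equation}
Since $c_j=r_j-r_{j+1}$,
\begin{equation}\label{eq:sum}
\sum_jE|x_j|^p\le C\nu^{-\delta/2}\sum_jc_jr_j^{-p/2}\le C\nu^{-\delta/2}\int_\rho^\infty r^{-p/2}\,dr\le C(\rho\nu)^{-\delta/2}.
\end{equation}
Under the null, $h_t=0$ and $\beta_j=0$. Lemma~\ref{lem:tv} and \eqref{eq:sum} therefore prove (b). \qed

\subsection{Sum and quadratic variation of the scores}

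Assume the hypotheses of (c) from here on. By \eqref{eq:local}, $h_t^2\le2\Lambda^2/\nu\to0$, so \eqref{eq:mom} and \eqref{eq:sum} eventually apply. Since $E[m_t\mid H_{t-1}]=(n_t-1)\pi_t(1-\pi_t)$, also $E[Tm_th_t^2]\le\Lambda^2$. By \eqref{eq:beta} and Lemma~\ref{lem:var}, $E_t|\beta_j|\le Cc_j|h_t|\sqrt{Tm_t}$. Hence
\begin{equation}\label{eq:drift}
E|\beta_j|\le Cc_j .
\end{equation}

\begin{lemma}\label{lem:approx}
Let $\Sigma_k=\sum_{j\le k}D_j$. Then $\Sigma_N-\Zh\plim0$ and $\max_k|\sum_{j\le k}(D_j^2-c_j)|\plim0$.
\end{lemma}

\begin{proof}
Call a quantity attached to batch $t$ \emph{negligible} if, on $\{m_t>0\}$, it is at most $m_t\bar\omega(m_t)$. Here $\bar\omega$ is some bounded function that tends to zero at infinity and depends only on the fixed constants. For any such function, \eqref{eq:m} gives $\max_tE\bar\omega(m_t)^2\to0$. Constants are negligible, and so is $E_t\sum_i|\tilde\pi_i-\hat\pi|$ by \eqref{eq:samp}. We claim that
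\begin{equation}\label{eq:negl}
E_t\sum_i\bigl(|A_i-\hat\pi|+m_t/n_t\bigr)\,\omega(l_i)^{1/2}\quad\text{is negligible.}
\end{equation}
Put $i_0=\lceil n_t/\sqrt{2m_t}\rceil\le n_t$. By \eqref{eq:samp}, the terms with $i\le i_0$ contribute at most $C\sqrt{m_t}$. Since $\sum_i|A_i-\hat\pi|=2m_t$, the others contribute at most $3m_tE_t\omega(l^\circ)^{1/2}$, where $l^\circ$ is the smaller arm count among the first $i_0$ units. Each of these two counts is hypergeometric, with mean at least $\sqrt{m_t/2}$ and variance at most its mean. Chebyshev's inequality now gives \eqref{eq:negl}.

\emph{The sum.} Write $D_j=D_j^\circ+D_j'+D_j''$, where $D_j''$ is the term in \eqref{eq:Drep} that contains $h_t$, and $D_j''=0$ if $i=1$ or $m_t=0$. The $D_j'$ are martingale differences. For $i=1$ we have $D_j'=-D_j^\circ$. For $i\ge2$ and $m_t>0$,
\[
\sqrt{Tm_t}\,D_j'=-(A_i-\tilde\pi_i)\frac{\bar e_{i-1}}{\hat\tau_i}+(\hat\pi-\tilde\pi_i)\frac{e_i}{\hat\tau_i}+(A_i-\hat\pi)e_i\Bigl(\frac1{\hat\tau_i}-\frac1{\tau_t}\Bigr).
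\]
Given $\G_t$, the error $e_i$ is independent of $\hat\tau_i$. So Lemma~\ref{lem:var} gives
\[
Tm_t\,E[(D_j')^2\mid\G_t]\le C\bigl\{|\tilde\pi_i-\hat\pi|+|A_i-\hat\pi|\,\omega(l_i)^{1/2}+\ind\{i=1\}\bigr\}.
\]
After summing over $i$ and applying $E_t$, the right side is negligible. Thus $\sum_jE(D_j')^2\to0$. By Lemma~\ref{lem:var} and \eqref{eq:samp}, also $\sum_jE(D_j'')^2\le CT^{-1}\sum_tEh_t^2\to0$. Since $E[D_j''\mid\F_{j-1}]=\beta_j$, we obtain
\[
\Sigma_N=\sum_jD_j^\circ+\sum_j\beta_j+o_p(1),\qquad\text{while}\qquad
\Zh=\sum_jD_j^\circ+\sum_t\frac{h_t\sqrt{m_t}}{\tau_t\sqrt T}.
\]
In a batch with $m_t>0$, the two drift terms differ by
\[
\frac{h_t}{\sqrt{Tm_t}}\sum_i\Bigl\{\frac{\tilde\pi_i(1-\tilde\pi_i)}{\hat\tau_i}\ind\{i\ge2\}-\frac{\hat\pi(1-\hat\pi)}{\tau_t}\Bigr\}.
\]
Given $\G_t$, the $i$th summand has absolute mean at most $C\{|\tilde\pi_i-\hat\pi|+(m_t/n_t)\omega(l_i)^{1/2}+\ind\{i=1\}\}$. The $E_t$-mean of the sum of these bounds is negligible. The total difference therefore has absolute mean at most
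\[
\frac1T\sum_tE\bigl[|h_t|\sqrt{Tm_t}\,\bar\omega(m_t)\bigr]\le\Lambda\max_t\{E\bar\omega(m_t)^2\}^{1/2}\to0 .
\]

\emph{The quadratic variation.} We have shown that $\sum_jE(D_j-D_j^\circ)^2\to0$. By \eqref{eq:mom} and Cauchy--Schwarz, $E\sum_j|D_j^2-(D_j^\circ)^2|\to0$. On $\{m_t>0\}$,
\[
s_j^2:=E[(D_j^\circ)^2\mid\F_{j-1}]=\frac{\tilde\pi_i(1-\hat\pi)^2\sigma_{1,t}^2+(1-\tilde\pi_i)\hat\pi^2\sigma_{0,t}^2}{\tau_t^2\,Tm_t}.
\]
This equals $c_j$ when $\tilde\pi_i=\hat\pi$, and in general $|s_j^2-c_j|\le|\tilde\pi_i-\hat\pi|/(Tm_t)$. On $\{m_t=0\}$ we have $s_j^2=0$. By \eqref{eq:samp} and \eqref{eq:m},
\[
E\sum_j|s_j^2-c_j|\le\max_t\bigl\{2E[m_t^{-1/2};m_t>0]+P(m_t=0)\bigr\}\to0 .
\]
Finally, with $u=\min(p/2,2)$, inequalities \eqref{eq:burk} and \eqref{eq:mom} give
\[
E\max_k\Bigl|\sum_{j\le k}\{(D_j^\circ)^2-s_j^2\}\Bigr|^u\le C\nu^{1-u}\to0 .\qedhere
\]
\end{proof}

\subsection{Solving the recursion}

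Let $W_j=G_j\circ\dots\circ G_1$, with $W_0$ the identity, so that $W_J(Z^*)=Z_J$.

\emph{Step 1: forward expansion.} Let $J$ be a deterministic sequence with $\liminf r_{J+1}>0$. We show that, for every $L<\infty$,
\begin{equation}\label{eq:fwd}
\sup_{|z|\le L}\bigl|\sqrt{r_{J+1}}\,W_J(z)-\sqrt{r_1}\,z+\Sigma_J\bigr|\plim0 .
\end{equation}
In this step all indices are at most $J$. By \eqref{eq:mom}, $\max_j|x_j|\plim0$ and $\sum_jx_j^2=O_p(1)$. By \eqref{eq:ell}, $|x_j|\ell(K_j)\le C(|x_j|^p+|x_j|b_j^{p-1})$. Using \eqref{eq:mom} again,
\[
\mathcal E:=\sum_{j\le J}\bigl\{|x_j|^3+|x_j|\ell(K_j)\bigr\}\plim0 .
\]
Put $\Pi_j=\prod_{k\le j}(1+x_k^2/2)^{-1}\in(0,1]$. Uniformly in $j$,
\[
-2\log\Pi_j=\sum_{k\le j}\frac{D_k^2}{r_k}+o_p(1)=\sum_{k\le j}\frac{c_k}{r_k}+o_p(1)=\log\frac{r_1}{r_{j+1}}+o_p(1).
\]
The second equality follows from Lemma~\ref{lem:approx} by summation by parts, since $1/r_k$ is monotone and bounded. The third uses $\max_kc_k\to0$. Hence
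\begin{equation}\label{eq:Pi}
\max_{0\le j\le J}\bigl|\Pi_j-\sqrt{r_{j+1}/r_1}\bigr|\plim0 .
\end{equation}

If $\theta_j$ is $\F_{j-1}$-measurable and $|\theta_j|\le\eta$, then \eqref{eq:burk}, \eqref{eq:mom} and \eqref{eq:drift} give
\begin{equation}\label{eq:transform}
E\max_k\Bigl|\sum_{j\le k}\theta_jD_j\Bigr|\le C\eta .
\end{equation}
So $X_j=\sum_{k\le j}\Pi_{k-1}x_k$ satisfies $\max_j|X_j|=O_p(1)$. Next take $\theta_j=\Pi_{j-1}/\sqrt{r_j}-1/\sqrt{r_1}$, replaced by zero when its absolute value exceeds $\eta$. By \eqref{eq:Pi}, with probability tending to one no replacement occurs. As $\eta$ is arbitrary, \eqref{eq:transform} gives
\begin{equation}\label{eq:X}
X_J=\Sigma_J/\sqrt{r_1}+o_p(1).
\end{equation}

Given $\eta>0$, choose $L'$ so that the event $\Omega=\{L+\max_j|X_j|+1\le L'\Pi_J\}$ eventually has probability at least $1-\eta$. For all $w$ and $K$ we have $g_K(w)\ge0$ and
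\[
0\le\varphi(w)-g_K(w)=\int_{|w|}^\infty(u-K)_+\varphi(u)\,du\le\ell(K).
\]
The first two derivatives of $\Phi^{-1}$ at $\Phi(w)$ are $1/\varphi(w)$ and $w/\varphi(w)^2$. So for $|w|\le L'$, and $|x_j|$ below a constant depending on $L'$, Taylor's theorem applied to \eqref{eq:G} gives
\[
\bigl|G_j(w)-(1+x_j^2/2)(w-x_j)\bigr|\le C_{L'}\bigl\{|x_j|^3+|x_j|\ell(K_j)\bigr\}.
\]
Put $w=W_{j-1}(z)$, multiply by $\Pi_j$ and sum. As long as $|W_k(z)|\le L'$ for all $k<j$, this yields
\begin{equation}\label{eq:tele}
|\Pi_jW_j(z)-z+X_j|\le C_{L'}\mathcal E .
\end{equation}
With probability tending to one, all $|x_j|$ are small enough and $C_{L'}\mathcal E\le1$. If $\Omega$ also occurs and $|z|\le L$, then \eqref{eq:tele} implies $|W_j(z)|\le L'$. By induction, both bounds hold for all $j\le J$ and $|z|\le L$. Combining them with \eqref{eq:Pi} and \eqref{eq:X}, and letting $\eta\to0$, proves \eqref{eq:fwd}.

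\emph{Step 2: inversion.} Fix $L_0$. Since $\Sigma_J=O_p(1)$, \eqref{eq:fwd} shows that $W_J(-L)<-L_0$ and $W_J(L)>L_0$ hold with limiting probability close to one when $L$ is large. On that event, $|Z_J|\le L_0$ implies $|Z^*|\le L$, because $W_J$ is increasing. Evaluating \eqref{eq:fwd} at $z=Z^*$ gives
\begin{equation}\label{eq:inv}
\bigl(\sqrt{r_1}\,Z^*-\Sigma_J-\sqrt{r_{J+1}}\,Z_J\bigr)\ind\{|Z_J|\le L_0\}\plim0 .
\end{equation}

\emph{Step 3: the last units.} By passing to subsequences, assume that $\rho$ converges. If the limit is positive, take $J=N$. Then $Z_J=\xi$, and (c) follows from \eqref{eq:inv} and Lemma~\ref{lem:approx}.

If $\rho\to0$, fix $\epsilon\in(0,1)$ and choose $J$ with $r_{J+1}\to\epsilon$. Lemma~\ref{lem:tv}, \eqref{eq:sum} and \eqref{eq:drift} give
\[
\TV(Z_J)\le C(\rho\nu)^{-\delta/2}+C\sum_{j>J}\frac{c_j}{\sqrt{r_j}}\le C\sqrt\epsilon+o(1).
\]
Thus $P(|Z_J|>\epsilon^{-1/4})\le C\sqrt\epsilon+o(1)$. By \eqref{eq:mom} and \eqref{eq:drift}, also $E|\Sigma_N-\Sigma_J|\le C\sqrt\epsilon+o(1)$. These constants do not depend on $\epsilon$. Applying \eqref{eq:inv} with $L_0=\epsilon^{-1/4}$ yields
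\[
\limsup P\bigl(|\sqrt{r_1}\,Z^*-\Sigma_N|>3\epsilon^{1/4}\bigr)\le C\epsilon^{1/4}.
\]
Since $\epsilon$ is arbitrary and $\sqrt\rho\,\xi\plim0$, Lemma~\ref{lem:approx} completes the proof of (c). \qed

\section{Proof of Corollary~\ref{cor:ci}}\label{app:ci}

(i) Neither $\hat\tau_i$ nor $b_j$ depends on $\delta_0$. The numerator of $D_j$ is affine in $\delta_0$ with slope $-(A_i-\tilde\pi_i)(A_i-\bar A_{i-1})$, which is nonpositive whether $A_i$ is zero or one. So $x_j$ is nonincreasing in $\delta_0$. Next,
\[
x_jg_{K_j}(w)=\int_{|w|}^\infty\psi_{1/2}\bigl(x_j\psi_{1/(2b_j)}(u)\bigr)\varphi(u)\,du
\]
is continuous in $(x_j,w)$ and nondecreasing in $x_j$. Hence $G_j^{-1}(w)$ is continuous and nondecreasing in both arguments. It follows that $Z^*(\delta_0)$ is continuous and nonincreasing, so $\mathrm{CI}^*$ is an interval. It covers $\Delta$ exactly when $|Z^*(\Delta)|\le z_{1-\alpha/2}$. Moreover, $\theta^*>\Delta$ if $Z^*(\Delta)>0$, and $\theta^*<\Delta$ if $Z^*(\Delta)<0$. Together with Theorem~\ref{thm:main}(a), this proves (i).

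(ii) As before, we may assume $\zeta=0$. Let $\bar n=\max_tn_t$. For fixed $u$, the null value $\Delta+u/\sqrt{\bar nT}$ satisfies \eqref{eq:local}. Theorem~\ref{thm:main}(c) gives
\[
Z^*\bigl(\Delta+u/\sqrt{\bar nT}\bigr)=\frac{\tilde\theta-\Delta}{q_T}-\frac{S}{T\sqrt{\bar n}}\,u+o_p(1).
\]
The first term is $\Zh$ at the true effect, and so is $O_p(1)$. Since $S=\sum_t\sqrt{m_t}/\tau_t$ and $\underline\sigma\le\tau_t\le M^{1/p}$, the slope $S/(T\sqrt{\bar n})=1/(q_T\sqrt{\bar nT})$ is bounded above. By \eqref{eq:m}, $E\sum_t\sqrt{n_t}\,\ind\{m_t<\kappa n_t/4\}=o(\sum_t\sqrt{n_t})$. The condition on the batch sizes then bounds the slope away from zero with probability tending to one. Monotonicity in $u$, applied on a finite grid, makes the expansion uniform on bounded sets of $u$. Solving for the levels $0$ and $\pm z_{1-\alpha/2}$ proves (ii). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

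\subsection{Hiding a shift inside the null}

The argument offsets a small shift by a rare large outcome, as in Bahadur and Savage (1956) and Devroye et al.\ (2016). Here the shift is confined to the last $k$ batches, and its sign is chosen from the history.

Let $1\le k\le T$, $\lambda=\kappa nk\ge1$ and $H=H_{T-k}$, and write $E_0$ for expectation under $P_0$. Let $N'$ be the number of treated units in the last $k$ batches and $V$ the sum of their outcomes. Then $E_0N'=E_0V^2=\lambda$.

\begin{lemma}\label{lem:hide}
Let $f$ be a statistic with $|f|\le1$ and $E_0|E_0[Vf\mid H]|\ge\gamma\sqrt\lambda$ for some $\gamma\in(0,1]$. Then some $Q\in\mathcal P$ satisfies $E_Qf-E_0f\ge2(\gamma/6)^p\lambda^{-\delta/2}$.
\end{lemma}

\begin{proof}
Let $\varsigma\in\{-1,1\}$ be the sign of $E_0[Vf\mid H]$, with $\varsigma=1$ at zero. Let $P_h$ be obtained from $P_0$ by adding $\varsigma h$ to the treated outcomes in the last $k$ batches. Its likelihood ratio is $\exp(h\varsigma V-h^2N'/2)$. So $F(h)=E_{P_h}f$ satisfies
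\[
F'(0)=E_0[\varsigma Vf]\ge\gamma\sqrt\lambda,\qquad
|F''(h)|=\bigl|E_{P_h}[f\{(\varsigma V-hN')^2-N'\}]\bigr|\le2\lambda .
\]
Put $y=6\sqrt\lambda/\gamma$, $\epsilon=y^{-p}$ and $h=\epsilon y/(1-\epsilon)$. Then $\epsilon\lambda\le\gamma^2/36$ and
\[
6\epsilon\lambda/\gamma\le h\sqrt\lambda\le12\epsilon\lambda/\gamma\le\gamma/3 .
\]
Hence $F(h)-F(0)\ge h\sqrt\lambda\,(\gamma-h\sqrt\lambda)\ge4\epsilon\lambda$.

Define $Q$ as $P_0$, except that each error $\varepsilon_{i,t}(1)$ in the last $k$ batches is $\varsigma$ times an independent variable that is $\mathcal N(h,1)$ with probability $1-\epsilon$ and equals $-y$ with probability $\epsilon$. This variable has mean zero, variance at least one, and $p$th absolute moment at most $E(1+|\xi|)^p+1$. Thus $Q\in\mathcal P$. The observed data under $Q$ and $P_h$ can be coupled to differ with probability at most $\epsilon E_0N'=\epsilon\lambda$. Therefore
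\[
E_Qf-E_0f\ge4\epsilon\lambda-2\epsilon\lambda=2(\gamma/6)^p\lambda^{-\delta/2}.\qedhere
\]
\end{proof}

For part (b), take $k=T$ and let $f$ be the test. Then $\lambda=\nu$, the $\sigma$-field $H$ is trivial, and the derivative of the power at $u=0$ is $E_0[Vf]/\sqrt\nu$. Lemma~\ref{lem:hide} gives the claim.

\subsection{Statistics close to BOLS}

For part (a), take $k=\lceil400\rho T\rceil\le T$, $\vartheta=\sqrt{T/k}\ge1$ and $f=\sin(\vartheta Z)$. Write $\vartheta\Zh=Z'+Z''$, where $Z'$ collects the first $T-k$ batches and $Z''$ the last $k$.

Under $P_0$, condition on $H$ and all assignments. Then $(V,Z'')$ is centered Gaussian. The variance of $Z''$ is some $s^2\le1$, and the covariance is $k^{-1/2}\sum_{t>T-k}\sqrt{m_t}$. By Gaussian integration by parts, the conditional mean of $V\sin(Z'+Z'')$ is
\[
e^{-s^2/2}\cos(Z')\;k^{-1/2}\sum_{t>T-k}\sqrt{m_t}.
\]
The assignments in the last $k$ batches are independent of $H$. Since $Z'$ is a scale mixture of centered normal variables, $E_0|\cos Z'|\ge E_0\cos^2Z'=(1+E_0\cos2Z')/2\ge1/2$. By Chebyshev's inequality, $m_t/\{n\kappa(1-\kappa)\}\plim1$ uniformly as $\kappa n\to\infty$. Since $\sqrt{1-\kappa}\ge2^{-1/2}>0.7$, we can choose $\lambda_0$ so that $E_0\sqrt{m_t}\ge0.7\sqrt{\kappa n}$. It follows that
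\[
E_0\bigl|E_0[V\sin(\vartheta\Zh)\mid H]\bigr|\ge0.35\,e^{-1/2}\sqrt\lambda\ge\sqrt\lambda/5 .
\]
Moreover, $\{f-\sin(\vartheta\Zh)\}^2\le4\vartheta^2\min\{(Z-\Zh)^2,1\}$. By Cauchy--Schwarz, replacing $\sin(\vartheta\Zh)$ with $f$ changes the left side of the last display by at most $2\vartheta\sqrt{\rho\lambda}\le\sqrt\lambda/10$.

Lemma~\ref{lem:hide} therefore applies with $\gamma=1/10$. Each of $E_Qf$ and $E_0f$ lies within $2\sup_{\mathcal P}\TV(Z)$ of $E\sin(\vartheta\xi)$. Hence
\[
\sup_{P\in\mathcal P}\TV(Z)\ge\tfrac12\,60^{-p}\lambda^{-\delta/2}.
\]
Since $\lambda\le401\,\kappa n\max(\rho T,1)$, this proves (a). \qed

\end{document}
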